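# Memory Capacity of Random Contractive Deep Reservoirs: Linear in Depth, at Most Polylogarithmic in Width

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Background* Experiments indicate that an untrained reservoir remembers more of its input when its units are stacked into layers. Exact linear theory cannot account for this, since generic linear reservoirs with $n$ units all have memory capacity (MC) $n$.

*Methods* We study the exact MC of leaky tanh deep Echo State Networks with zero biases and independent random weights. The recurrent and inter-layer matrices are Gaussian, conditioned on norm bounds that ensure contractivity. The input is i.i.d. uniform, and a linear readout sees all layers.

*Results* For every fixed width $N$ and fixed input scale, the MC almost surely grows linearly with the number of layers $L$. In contrast, for input scales between $1/N$ and $N$, the MC is $O(L^2(L+\log N)\log^2N)$ with probability $1-O(1/N)$. Thus $n$ units have a capacity of order $n$ in a narrow stack, and $O(\log^3 n)$ in a single layer. With one unit per layer, weak coupling and a small fixed input weight, the asymptotic capacity per unit is arbitrarily close to its maximum of one. With one unit per layer and a small enough leaking rate, a capacity of order at least $\sqrt n$ survives readout noise at any fixed signal-to-noise ratio per unit.

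*Conclusions* In this model, layering alone raises the MC from polylogarithmic to the largest possible order.

**Keywords** Reservoir Computing · Deep Echo State Networks · Memory Capacity · Depth Separation · Random Matrix Products

## 1 Introduction

In Reservoir Computing, a recurrent network is generated at random and only a linear readout is trained. A standard measure of its memory is Jaeger's memory capacity (MC), which sums over all delays the quality of the best linear reconstruction of a white input. A network with $n$ units has MC at most $n$ [15].

Gallicchio and Micheli [10] gave conditions for the Echo State Property (ESP) of deep Echo State Networks (deepESNs). They also observed numerically that a stack of small reservoirs has a larger MC than one reservoir with the same number of units and the same hyper-parameters, and that the gap widens with depth. Gallicchio [9] later found that higher layers recall longer delays. The explanation offered in [10] rests on upper bounds for contraction coefficients. Such bounds leave room for a longer memory, but do not show that it is present.

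Subsequent theory does not settle the matter.

- Generic linear reservoirs have MC exactly $n$, and smaller measured values are numerical artifacts [1]. This raises the possibility that the advantage of depth is an artifact too.
- In nonlinear reservoirs, memory competes with nonlinear processing [7]. If the activation is exactly linear near zero and saturates exactly, rescaling a binary input moves the MC between $1$ and $n$ [2]. Cavity calculations predict sublinear growth in the number of readout units for a sparsely read shallow network [20].
- Liu et al. [18] argue that cascading reservoirs through trained outputs lowers the MC, and leave the analysis open.
- Designed feedforward networks can have long memory under other measures [12, 21]. A depth separation is also known for the separation rank of recurrent arithmetic circuits [17].

The goal of this paper is to prove that the effect seen in [10] is real and asymptotically very large. We work with the random contractive zero-bias networks of Definition 1. Our main result, Theorem 1, says that at any fixed width and input scale the MC is almost surely of the order of the number of units. No tuning towards instability is needed. Theorem 2 says that at any fixed depth the MC is, with high probability, at most polylogarithmic in the width. To our knowledge, these results give the first proved separation in MC between deep and shallow random nonlinear reservoirs.

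Linear cascades are known to act as delay lines [8, 13] and as frequency filters [11]. The difficulty here is that the first layers distort the signal, and that the distortion travels upwards with it. We show that on a suitable set of frequencies the accumulated distortion stays within a bounded multiple of the linear response.

Section 2 defines the model. Section 3 analyzes the effects of depth and of width. Section 4 gives sharper results for chains of single units, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Deep Echo State Networks

Consider $L$ layers of $N$ leaky integrator units. We denote by:

- $u(t)$ the input, i.i.d. and uniform on $[-1,1]$, for $t\in\mathbb Z$;
- $x^{(\ell)}(t)\in\mathbb R^N$ the state of layer $\ell$, with $x^{(0)}=u$, and by $x(t)\in\mathbb R^{NL}$ the global state;
- $W_\ell$ the recurrent matrix of layer $\ell$, and by $V_\ell$ its input matrix, where $V_1=v$ is a column vector.

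The dynamics are those of [10], with zero biases and a common leaking rate $a\in(0,1]$:

$$
x^{(\ell)}(t)=(1-a)x^{(\ell)}(t-1)+a\tanh p^{(\ell)}(t),\qquad p^{(\ell)}(t)=V_\ell x^{(\ell-1)}(t)+W_\ell x^{(\ell)}(t-1). \tag{1}
$$

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. The symbols $\mathbb P$ and $\mathbb E$ refer to the weights, while $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_{L^2}$ refer to the input. Positive constants $c,C$ may change from line to line.

**Definition 1 (Random contractive deepESN)** Fix positive numbers $\omega,\omega_{in},\sigma,\sigma_{in},s$ with

$$
\omega+\omega_{in}<1,\qquad 2\sigma<\omega,\qquad 2\sigma_{in}<\omega_{in}.
$$

All weight matrices are independent. Each $W_\ell$ is a matrix of i.i.d. $\mathcal N(0,\sigma^2/N)$ entries, conditioned on $\|W_\ell\|\le\omega$. For $\ell\ge2$, $V_\ell$ is a matrix of i.i.d. $\mathcal N(0,\sigma_{in}^2/N)$ entries, conditioned on $\|V_\ell\|\le\omega_{in}$. The entries of $v$ are i.i.d. uniform on $[-s,s]$.

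*Remark 1* These networks satisfy the sufficient condition for the ESP in [10] at every depth. The experiments in [10] prescribe the norms exactly and lie on the boundary $\omega+\omega_{in}=1$, which we do not cover. Their input normalization corresponds to $s$ of order $N^{-1/2}$.

We need a version of the contraction estimate of [10] that is uniform in depth and allows complex signals.

**Lemma 1 (Uniform contractivity)** *There are $b_0,C>0$ and $\lambda,\zeta\in(0,1)$, depending only on $a,\omega,\omega_{in}$, with the following property. Replace $vu(t)$ by a bounded drive $e(t)\in\mathbb C^N$ with $\|\operatorname{Im}e(t)\|\le b_0$. Then the echo states are well defined and holomorphic in the drive, and $\|\operatorname{Im}p^{(\ell)}\|\le\pi/4$. For two such drives,*

$$
\|x^{(\ell)}(0)-x'^{(\ell)}(0)\|\le C\lambda^\ell\sup_{d\ge0}\zeta^d\|e(-d)-e'(-d)\|. \tag{2}
$$

*Moreover, $\sup_t\|x^{(\ell)}(t)\|\le\lambda\sup_t\|x^{(\ell-1)}(t)\|$ for $\ell\ge2$.*

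*Proof* Choose $b\in(0,\pi/4]$ such that $\kappa=\cos^{-2}b$ satisfies $\kappa(\omega+\omega_{in})<1$, and put $b_0=\kappa b\omega_{in}$. On the strip $|\operatorname{Im}w|\le b$, tanh is $\kappa$-Lipschitz, so $|\operatorname{Im}\tanh w|\le\kappa|\operatorname{Im}w|$.

First take drives and states that vanish before some time. Induction gives $\|\operatorname{Im}p^{(\ell)}\|\le b$ and $\|\operatorname{Im}x^{(\ell)}\|\le\kappa b$. The quantities $D_\ell=\sup_d\zeta^d\|x^{(\ell)}(-d)-x'^{(\ell)}(-d)\|$ then satisfy

$$
D_\ell\le(1-a+a\kappa\omega)\zeta^{-1}D_\ell+a\kappa\omega_{in}D_{\ell-1},
$$

where $\omega_{in}D_0$ stands for the supremum in (2). For $\zeta$ close to $1$, the number $\lambda=a\kappa\omega_{in}/(1-(1-a+a\kappa\omega)/\zeta)$ lies in $(0,1)$. This proves (2), and the same computation with $\zeta=1$ and $e'=0$ proves the last claim. By (2), the states for truncations of a general drive converge uniformly, so all claims pass to the limit. □

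In particular, changing the inputs at times $\le-d$ changes $x(0)$ and each $p^{(\ell)}(0)$ by at most $C\|v\|\zeta^d$. The states are odd functions of the input, so they have mean zero.

**Definition 2 (Memory capacity [15])** The MC is the sum over $d\ge0$ of the largest squared correlation between $u(-d)$ and a linear readout of $x(0)$.

Let $\mathcal V\subset L^2$ be the span of the coordinates of $x(0)$, let $\mathcal U$ be the closed span of the inputs, and let $\Pi$ denote orthogonal projection. In terms of the Hilbert–Schmidt norm,

$$
MC=\sum_{d\ge0}\|\Pi_{\mathcal V}\sqrt3\,u(-d)\|_{L^2}^2=\|\Pi_{\mathcal U}\Pi_{\mathcal V}\|_{HS}^2\le NL .
$$

Consequently, for any orthonormal $f_1,\dots,f_m\in L^2$,

$$
MC\ \ge\ \sum_i\|\Pi_{\mathcal U}\Pi_{\mathcal V}f_i\|_{L^2}^2\ \ge\ \sum_i\Big(\|\Pi_{\mathcal U}f_i\|_{L^2}^2-2\operatorname{dist}(f_i,\mathcal V)\Big). \tag{3}
$$

## 3 Analysis of Deep Echo State Network Memory

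### 3.1 The Effect of Depth

Here $N$ and all hyper-parameters are fixed, and constants may depend on them. We draw an infinite stack and let $MC_L$ be the capacity of its first $L$ layers. Three lemmas lead to Theorem 1.

A power series $F(z)=\sum_dF_dz^d$ acts on signals by $(Fy)(t)=\sum_dF_dy(t-d)$, and we put $\|F\|_1=\sum_d\|F_d\|$. For a centered stationary process $y$ driven by the input, its *spectral density* and *linear response* are

$$
S_y(z)=\sum_{t\in\mathbb Z}\langle y(0),y(-t)\rangle z^t,\qquad \hat y(z)=3\sum_{d\ge0}\langle y(0),u(-d)\rangle z^d .
$$

For vector $y$, $S_y$ is summed over coordinates and $\hat y$ is a vector. Integrals and measures on the unit circle refer to normalized arc length.

For scalar $y$ and $F$, the squared $L^2$ norms of $(Fy)(0)$ and of its projection on $\mathcal U$ are $\int|F|^2S_y$ and $\int|F|^2|\hat y|^2/3$. Also $|\hat y|^2/3\le S_y$. In general, $\sqrt{S_y}$ is subadditive in $y$, and $S_{Fy}(z)\le\|F(z)\|^2S_y(z)$.

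Put $A_\ell=(1-a)I+aW_\ell$, so that $\|A_\ell\|\le\alpha:=1-a+a\omega<1$. Define

$$
R_\ell=(I-zA_\ell)^{-1},\qquad H_\ell=aR_\ell V_\ell,\qquad r_\ell=a(\tanh p^{(\ell)}-p^{(\ell)}).
$$

Equation (1) becomes $x^{(\ell)}=H_\ell x^{(\ell-1)}+R_\ell r_\ell$. Hence

$$
x^{(L)}=h_Lu+\sum_{j=1}^L\Phi_{L,j}r_j,\qquad h_L=H_L\cdots H_1,\quad \Phi_{L,j}=H_L\cdots H_{j+1}R_j. \tag{4}
$$

Both $\mathbb E\log\|V_2^{-1}\|$ and $\mathbb E\log\|A_2^{-1}\|$ are finite. Indeed, these matrices have bounded densities, $\|M^{-1}\|\le1/|\det M|$ when $\|M\|\le1$, and $\log|\det|$ is locally integrable.

Let $P_L=H_L\cdots H_2$. By the subadditive ergodic theorem [16], for each $|z|=1$ the limits

$$
\gamma(z)=\lim_L\tfrac1L\log\|P_L(z)\|,\qquad \gamma_*=\lim_L\tfrac1L\log\|P_L\|_1=\inf_m\tfrac1m\mathbb E\log\|P_{m+1}\|_1
$$

exist almost surely and are deterministic. They satisfy $-C\le\gamma(z)\le\gamma_*\le\log\frac{\omega_{in}}{1-\omega}<0$.

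The first lemma says that some frequencies decay almost as slowly as $\gamma_*$ allows, while the nonlinear remainders decay at three times that rate. Let $\mathcal D=\{v\in\mathbb C^N:\|v\|<2s\sqrt N,\ \|\operatorname{Im}v\|<b_0\}$.

**Lemma 2 (Decay of signal and distortion)**

*(a) The essential supremum of $\gamma$ on the unit circle is $\gamma_*$.*

*(b) Almost surely there are numbers $\rho_j$, not depending on $v$, with $\limsup_j\frac1j\log\rho_j\le3\gamma_*$, such that for all $v\in\mathcal D$ and all inputs, $\|r_j(t)\|\le\rho_j$ and $\|\hat r_j\|_1\le\rho_j$. For real $v\in\mathcal D$, also $S_{r_j}\le\rho_j^2$.*

The proof is given in Appendix A.

Let $\xi_L$ be the first unit of layer $L$ and $S_L$ its spectral density. The *coherence* $\chi_L=|\hat\xi_L|^2/(3S_L)$ is the fraction of its power, at a given frequency, that is linear in the input. We set $\chi_L=0$ where $S_L=0$.

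**Lemma 3 (Coherence survives at infinite depth)** *Fix $|z|=1$. Almost surely:*

*(a) if $\gamma(z)>2\gamma_*$, then $\liminf_L\chi_L(z)>0$ and $\frac1L\log S_L(z)\to2\gamma(z)$;*

*(b) otherwise, $\limsup_L\frac1L\log S_L(z)\le4\gamma_*$.*

The proof is given in Appendix B.

Next we show that the present states of the top layers encode the recent past of $\xi_L$. For a polynomial $\psi$, $\|\psi\|$ is the Euclidean norm of its coefficients.

**Lemma 4 (The stack as a delay line)** *There is a deterministic $C_1$ with the following property. Fix $\varepsilon\in(0,1/2)$ and put $k=\lfloor\varepsilon L\rfloor$. Almost surely, for all large $L$ there is a space $\Psi$ of real polynomials of degree less than $k$, with $\dim\Psi\ge k/2$, such that*

$$
\operatorname{dist}\big((\psi\xi_L)(0),\mathcal V\big)\le e^{C_1k}\,\|\psi\|\max_{L-k<j\le L}\rho_j\qquad(\psi\in\Psi).
$$

*Proof* Let $\Lambda=\prod_{j=L-k+1}^L2\|(aV_j)^{-1}\|\,\|A_j^{-1}\|$. By the strong law of large numbers, $\Lambda\le e^{Ck}$ for large $L$. Solving the layer equation downwards gives

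$$
x^{(j-1)}=H_j^{-1}x^{(j)}-(aV_j)^{-1}r_j,\qquad H_j^{-1}=(aV_j)^{-1}(I-zA_j).
$$

So for $0\le i<k$, the state $x^{(L-i)}$ differs from $Q_ix^{(L)}$ by at most $k\Lambda\max_{L-k<j\le L}\rho_j$, where $Q_i=H_{L-i+1}^{-1}\cdots H_L^{-1}$. This matrix polynomial has degree $i$ and $\|Q_i\|_1\le\Lambda$. Its leading coefficient has determinant at least $\Lambda^{-N}$ in modulus.

Consider the map $T(c_0,\dots,c_{k-1})=\sum_ic_i^\top Q_i$ from $\mathbb R^{Nk}$ to row polynomials of degree less than $k$. It is block triangular, with $|\det T|\ge\Lambda^{-Nk}$ and $\|T\|\le k\Lambda$. Since $|\det T|$ is the product of the singular values, at most $k/2$ of them are below $(k\Lambda^2)^{-2N}$.

Thus $T^{-1}$ has norm at most $(k\Lambda^2)^{2N}$ on a subspace of codimension at most $k/2$. Intersect this subspace with the $k$-dimensional space of rows $(\psi,0,\dots,0)$ to obtain $\Psi$. For $c=T^{-1}(\psi,0,\dots,0)$, the readout $\sum_ic_i^\top x^{(L-i)}(0)$ gives the required approximation. □

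**Theorem 1 (Memory capacity is linear in depth)** *For every width $N\ge1$ and every choice of hyper-parameters in Definition 1, almost surely*

$$
\liminf_{L\to\infty}\frac{MC_L}{NL}>0 .
$$

*Proof* Write $g=-\gamma_*>0$. By Fubini's theorem, almost surely Lemma 3 holds for almost every $z$. We work on this event, with $L$ large.

*Step 1: many filters of $\xi_L$ are nearly readouts.* By Lemma 2(a), the set $\{\gamma>-1.05g\}$ has a positive deterministic measure, say $2m_0$. By Lemma 3(a), for large $L$ we have $S_L\ge e^{-2.2gL}$ on some set $E$ of measure $m_0$.

Let $\psi$ have degree less than $k$, and normalize $\|\psi\|_1=1$, so that $|\psi|\le1$ on the circle. Mahler's inequality $\|\psi\|_1\le2^k\exp\int\log|\psi|$ gives $\int_E\log|\psi|\ge-k\log2$. Jensen's inequality then gives $\int_E|\psi|^2\ge m_04^{-k/m_0}$.

Combining this with Lemmas 2(b) and 4, we can fix a small deterministic $\varepsilon$, and $k=\lfloor\varepsilon L\rfloor$, such that

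$$
\|(\psi\xi_L)(0)\|_{L^2}\ge e^{-1.2gL}\|\psi\|,\qquad \operatorname{dist}\big((\psi\xi_L)(0),\mathcal V\big)\le e^{-2gL}\|\psi\|\qquad(\psi\in\Psi). \tag{5}
$$

Take $m=\lceil k/2\rceil$ polynomials $\psi_i\in\Psi$ for which the $f_i=(\psi_i\xi_L)(0)$ are orthonormal, and put $K=\sum_i|\psi_i|^2$. By (3) and (5),

$$
\int KS_L=m,\qquad K\le k^2e^{2.4gL},\qquad MC_L\ge\int KS_L\chi_L-o(1). \tag{6}
$$

*Step 2: the density $KS_L$ cannot concentrate.* Let $f=\psi\xi_L$, with $\psi\in\Psi$ and $\|f(0)\|_{L^2}=1$. For $t\ge k$, setting the inputs at times $\le-t$ to zero changes $f(0)$ by at most $C\|\psi\|_1\zeta^{t-k}$, and makes it independent of the centered variable $f(-t)$. Hence, for all $t$,

$$
|\langle f(0),f(-t)\rangle|\le\min\big(1,\ C\sqrt k\,e^{1.2gL}\zeta^{|t|-k}\big).
$$

Summing over $t$ gives $|\psi|^2S_L\le CL$ on the whole circle.

At a given $z$, apply this to the two unit combinations of the $\psi_i$ with coefficients proportional to $\operatorname{Re}\psi_i(z)$ and to $\operatorname{Im}\psi_i(z)$. We obtain

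$$
KS_L\le C_2L. \tag{7}
$$

*Step 3: most of its mass is coherent.* For $c>0$, let $B_L=\{\chi_L<c,\ S_L>e^{-3gL}\}$. By Lemma 3(b), almost every $z$ lying in infinitely many $B_L$ has $\gamma(z)>2\gamma_*$ and $\liminf\chi_L(z)\le c$. By Lemma 3(a), the measure of the set of such $z$ tends to zero with $c$.

We can therefore choose $c>0$, depending on the weights, such that $|B_L|\le\varepsilon/(8C_2)$ for large $L$. By (7), $B_L$ carries mass at most $\varepsilon L/8$ of $KS_L$. By (6), the set $\{S_L\le e^{-3gL}\}$ carries mass $o(1)$. Everywhere else $\chi_L\ge c$. Thus, for large $L$,

$$
MC_L\ge c\,(m-\varepsilon L/8)-o(1)\ge c\,\varepsilon L/4 .\qquad\square
$$

*Remark 2* The constant depends on the width and on the draw of the weights. The readout weights constructed here may be exponentially large in $L$, so Theorem 1 concerns the exact MC. Section 4 gives a bound that tolerates noise.

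### 3.2 The Effect of Width

Constants now depend only on $a,\omega,\omega_{in},\sigma,\sigma_{in}$. Exponential forgetting does not by itself limit the exact MC, as linear reservoirs show: a readout can cancel the recent inputs and amplify what remains. The next lemma limits such cancellation in a wide tanh network.

**Lemma 5 (No readout is nearly silent)** *Let $N\ge2$, $L\le N$ and $s\ge1/N$. With probability at least $1-C/N$, every $c\in\mathbb R^{NL}$ satisfies*

$$
\sup_u|c^\top x(0)|\ge e^{-D}\|c\|,\qquad D=CL^2(L+\log N)\log N .
$$

The proof is given in Appendix C.

**Theorem 2 (Memory capacity is at most polylogarithmic in width)** *Consider the network of Definition 1 with $N\ge2$, $L\ge1$ and $1/N\le s\le N$. With probability at least $1-C/N$,*

$$
MC\le C\,L^2(L+\log N)\,\log N\,\log(2+s\sqrt N).
$$

*Proof* If $L>N$, the bound $MC\le NL$ suffices. Otherwise assume the conclusion of Lemma 5, and let $f=c^\top x(0)$ with $\|c\|=1$. We pass from the supremum to the $L^2$ norm using Legendre expansions, as in [6].

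Let $f_M$ be the conditional expectation of $f$ given the last $M=\lceil CD\rceil$ inputs. By Lemma 1, $\sup|f_M|\ge e^{-D}/2$. Moreover, $f_M$ is holomorphic and bounded by $B=C(1+\|v\|)$ on a product of Bernstein ellipses with parameter $\vartheta=1+1/B$.

Its Chebyshev coefficient with multi-index $\mathbf n$ is therefore at most $2^MB\vartheta^{-|\mathbf n|}$ in modulus. Its coefficient $f_{\mathbf n}$ in the orthonormal Legendre basis involves only Chebyshev indices that are coordinatewise at least $\mathbf n$. So

$$
|f_{\mathbf n}|\le\min\Big(\|f\|_{L^2},\ \big(2/(1-\vartheta^{-1})\big)^MB\,\vartheta^{-|\mathbf n|}\Big).
$$

The Legendre basis function has supremum $\prod_d\sqrt{2n_d+1}$. Bounding the minimum by the geometric mean and summing over $\mathbf n$ gives

$$
e^{-D}/2\le\big(B\|f\|_{L^2}\big)^{1/2}(CB)^{3M}.
$$

Hence $\|f\|_{L^2}\ge e^{-D'}$ with $D'=CD\log(2+\|v\|)$.

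By Lemma 1, $|\langle f,u(-d)\rangle|\le C\|v\|\zeta^d$. Therefore

$$
MC\le\sum_{d\ge0}\min\big(1,\ C\|v\|^2e^{2D'}\zeta^{2d}\big)\le CD'.
$$

Finally, $\|v\|\le s\sqrt N$. □

**Corollary 1 (Separation of deep and shallow reservoirs)** *Fix the hyper-parameters in Definition 1. If $n$ units are stacked in layers of any fixed width, then almost surely $MC\ge cn$ for some $c>0$ and all large $n$. If they form one layer, then $MC\le C\log^3n$ with probability at least $1-C/n$.*

*Remark 3* With the input normalization of [10], the shallow bound becomes $C\log^2n$. Theorem 2 also shows that, with high probability, a polylogarithmic number of layers gives only a polylogarithmic MC.

## 4 On the Memory of Chains of Single Units

For $N=1$ the analysis yields more. First, a nonlinear chain can come arbitrarily close to Jaeger's bound, at an input scale that does not depend on its length.

**Theorem 3 (Nearly maximal capacity)** *Let $N=1$, and fix $a,\omega,\omega_{in},\sigma$ and $\varepsilon\in(0,1)$. If $\sigma_{in}$ is small enough, then for almost every draw of the weights other than $v$ there is $s_0>0$ such that*

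$$
\liminf_{L\to\infty}MC_L/L\ge1-\varepsilon\qquad\text{whenever }0<|v|\le s_0 .
$$

The proof is given in Appendix D.

Second, successive layers recall successively older inputs, in line with the observations in [9, 10].

**Theorem 4 (Diversification of the layers' memory)** *Let $N=1$ and $a(1+\omega)<1$, and put $\mu_\ell=\sum_{j\le\ell}A_j/(1-A_j)$. Almost surely there are $M,c,c'>0$ such that, for all large $\ell$,*

$$
\sum_{|d-\mu_\ell|\le M\sqrt\ell}\operatorname{corr}^2\big(x^{(\ell)}(0),u(-d)\big)\ge c. \tag{8}
$$

*Moreover, suppose that each unit is read with independent additive noise whose variance is $\tau$ times the variance of that unit. Then the MC is at least $c'\sqrt L/(1+\tau)$ for all large $L$.*

*Proof* Here $0<1-a-a\omega\le A_j\le\alpha$. The coefficients of $P_L$ have a common sign, so $\gamma(1)=\gamma_*$.

Apply Appendix B at $z=1$. The numbers $q_j=\Phi_{\ell,j}(1)/h_\ell(1)$ do not depend on $\ell$, the products $|q_j|\rho_j$ decay exponentially, and $Z=1+\sum_jq_j\hat r_j(1)$ is almost surely nonzero. By (4),

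$$
y_\ell:=\frac{x^{(\ell)}}{h_\ell(1)}=\pi_{\ell,1}u+\sum_{j\le\ell}q_j\pi_{\ell,j}r_j,\qquad \pi_{\ell,j}(z)=\prod_{i=j}^\ell\frac{1-A_i}{1-zA_i}.
$$

For $|\theta|\le\pi$ we have $|\pi_{\ell,j}(e^{i\theta})|\le e^{-c(\ell-j+1)\theta^2}$. Lemma 2(b) therefore gives

$$
\|y_\ell(0)\|_{L^2}\le C\ell^{-1/4}+C\sum_{j\le\ell}|q_j|\rho_j(\ell-j+1)^{-1/4}\le C'\ell^{-1/4}.
$$

Each $\pi_{\ell,j}$ is the generating function of a sum of independent geometric variables. For fixed $j$, this sum has mean $\mu_\ell+O(1)$ and variance at most $C\ell$. By Chebyshev's inequality, any fixed shift of it falls outside the window in (8) with probability at most $C/M^2+o(1)$.

Since $\sum_j|q_j|\|\hat r_j\|_1<\infty$, we can choose $M$ such that, for large $\ell$, the coefficients of $\hat y_\ell$ in the window have a sum of modulus at least $|Z|/2$. By the Cauchy–Schwarz inequality, their squares sum to at least $c\ell^{-1/2}$. Dividing by the variance of $y_\ell$ proves (8).

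The increments of $\mu_\ell$ are bounded below. So a number of layers in $[L/2,L]$ proportional to $\sqrt L$ have disjoint windows. Read each window from its own unit. The noise divides each squared correlation by $1+\tau$. □

*Remark 4* Independent readout noise can only lower the MC, so Theorem 2 still applies. Under the assumptions of Theorem 4, a separation between $\sqrt n$ and $\log^3n$ holds at any fixed signal-to-noise ratio per unit.

## 5 Conclusions

For random contractive tanh reservoirs without biases, the advantage of layering reported in [10] reflects a change in the order of growth of the MC. At fixed width the capacity is proportional to the number of units, while at fixed depth it is at most polylogarithmic. Contraction drives the upper layers towards linear behavior fast enough for the input to remain recoverable there.

We have not obtained a lower bound that is uniform in the width, and we do not claim that the exponents in Theorem 2 are optimal. Nonzero biases and noise inside the recurrence also remain to be treated.

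## A Proof of Lemma 2

**(a)** Let $\gamma_0\le\gamma_*$ be the essential supremum. On $|z|\le1/\zeta$, each $H_j$ with $j\ge2$ is holomorphic with norm at most $\lambda$, so $\|P_L(z)\|\le1$ there. By Fubini's theorem and bounded convergence, almost surely

$$
\int\big(\tfrac1L\log\|P_L\|-\gamma_0\big)_+\to0 .
$$

The function $\log\|P_L\|$ is subharmonic. For fixed $\beta<1$, the Poisson formula thus gives $\|P_L(z)\|\le e^{(\gamma_0+o(1))L}$ uniformly on $|z|=\beta$.

By Cauchy's estimates, the $d$-th coefficient of $P_L$ has norm at most $\min(e^{(\gamma_0+o(1))L}\beta^{-d},\zeta^d)$. Split the sum over $d$ at $d=ML$, where $M=\gamma_0/\log\zeta$. This gives $\gamma_*\le\gamma_0+M\log(1/\beta)$. Now let $\beta\to1$.

**(b)** Let $X_\ell$ be the supremum of $\|x^{(\ell)}(t)\|$ over inputs and $v\in\mathcal D$, and let $\epsilon_\ell$ be that of $\|r_\ell(t)\|$. For $\ell\ge2$, Lemma 1 gives $X_\ell\le\lambda X_{\ell-1}$. Since $|\tanh w-w|\le C|w|^3$ for $|\operatorname{Im}w|\le\pi/4$, also $\epsilon_\ell\le CX_{\ell-1}^3$.

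Expanding over $m$ layers as in (4) gives

$$
X_{\ell+m}\le\big(\|H_{\ell+m}\cdots H_{\ell+1}\|_1+CmX_\ell^2\big)X_\ell .
$$

For any $\delta>0$, eventually $CmX_\ell^2\le\delta$. The strong law, applied to blocks of $m$ layers, yields

$$
\limsup_\ell\tfrac1\ell\log X_\ell\le\tfrac1m\mathbb E\log(\|P_{m+1}\|_1+\delta).
$$

Letting $\delta\to0$ and then $m\to\infty$ bounds the left side by $\gamma_*$. Hence $\limsup\frac1j\log\epsilon_j\le3\gamma_*$.

Setting the inputs at times $\le-d$ to zero changes $r_j(0)$ by at most $C\zeta^d$, uniformly in $j$. The modified variable is independent of the centered variables $u(-d)$ and $r_j(-d)$. Therefore

$$
\|\langle r_j(0),u(-d)\rangle\|\le\min(\epsilon_j,C\zeta^d),\qquad |\langle r_j(0),r_j(-d)\rangle|\le\epsilon_j\min(\epsilon_j,C\zeta^d).
$$

Summing over $d$ proves the claim with

$$
\rho_j=\varpi(\epsilon_j),\qquad \varpi(\epsilon)=C\epsilon\big(1+\log_+(1/\epsilon)\big).\qquad\square \tag{9}
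$$

## B Proof of Lemma 3

All filters are evaluated at the fixed point $z$. Let $\eta_L$ be the first entry of $h_L$ and $\varphi_{L,j}$ the first row of $\Phi_{L,j}$. Put $q_{L,j}=\varphi_{L,j}/\eta_L$ and $h_0=1$. By (4),

$$
\frac{\hat\xi_L}{\eta_L}=1+\sum_{j\le L}q_{L,j}\hat r_j,\qquad \frac{\sqrt{S_L}}{|\eta_L|}\le1+\sum_{j\le L}\|q_{L,j}\|\rho_j. \tag{10}
$$

Dividing by the linear part and summing the remainders in this way is the idea of Koenigs' classical linearization of a contracting map.

**Step 1: polynomial bounds.** Each $V_j$ has a bounded density and bounded support. For a fixed nonzero complex row $q$ and column $y$, the real or the imaginary part of $V\mapsto qVy$ is a linear form of norm at least $\|q\|\|y\|/\sqrt2$. Hence

$$
\mathbb P\big(|qV_jy|\le t\|q\|\|y\|\big)\le Ct. \tag{11}
$$

Now $\eta_L=a\varphi_{L,j}V_jh_{j-1}$, and $V_j$ is independent of $(\varphi_{L,j},h_{j-1})$. By (11) and the Borel–Cantelli lemma, almost surely all $\eta_L$ are nonzero and

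$$
\|q_{L,j}\|\le CL^3/\|h_{j-1}\|\qquad(1\le j\le L). \tag{12}
$$

In (12) and in the rest of this appendix, constants may be random.

Applying (11) to $v$ and the largest row of $P_LR_1$ shows in the same way that $\frac1L\log\|h_L\|\to\gamma(z)$. The case $j=L$ of (12) gives $|\eta_L|\ge cL^{-3}\|h_{L-1}\|$, so $\frac1L\log|\eta_L|\to\gamma(z)$ too.

By (10), (12) and Lemma 2(b),

$$
\limsup_L\tfrac1L\log\sqrt{S_L}\le\max(\gamma(z),3\gamma_*).
$$

This proves part (b).

**Step 2: convergence of $q_{L,j}$.** For $N=1$, $q_{L,j}$ does not depend on $L$.

For $N\ge2$ we use the theorem of Guivarc'h and Raugi [14], in the form valid over $\mathbb C$ [3, Chapter 10]. Consider i.i.d. matrices $M$ in $GL_N(\mathbb C)$ with $\mathbb E\log_+\|M^{\pm1}\|<\infty$. Suppose that their support preserves no finite union of nonzero proper subspaces, and contains a matrix with a simple eigenvalue of strictly largest modulus. Then the top Lyapunov exponent is simple.

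Taking $W_j=0$ shows that the support of $H_j(z)$ contains a scalar multiple of every invertible real matrix. Both hypotheses follow, since $GL_N(\mathbb R)$ is Zariski dense in $GL_N(\mathbb C)$. Thus, for some $c>0$,

$$
\|\wedge^2P_L\|\le Ce^{(2\gamma(z)-2c)L}.
$$

For a unit vector $y$, the number $(q_{L+1,j}-q_{L,j})y$ is a $2\times2$ determinant divided by $\eta_L\eta_{L+1}$. The determinant pairs the first rows of $H_{L+1}$ and $I$ with the vectors $\Phi_{L,j}y$ and $h_L$. Its modulus is at most

$$
\|\Phi_{L,j}y\wedge h_L\|\le C\|\wedge^2(P_LP_j^{-1})\|\le Ce^{Cj}\|\wedge^2P_L\|,
$$

where the strong law bounds $\|P_j^{-1}\|$. Hence $\|q_{L+1,j}-q_{L,j}\|\le Ce^{Cj-cL}$, and $q_{L,j}$ converges as $L\to\infty$.

Use (12) for $L\le j^2$ and this increment bound for larger $L$. Since $\|h_j\|$ is bounded, we obtain

$$
\sup_{L\ge j}\|q_{L,j}\|\le Cj^6/\|h_{j-1}\| .
$$

If $\gamma(z)>2\gamma_*$, then $\rho_j\sup_L\|q_{L,j}\|$ decays exponentially. By (10), $\sqrt{S_L}/|\eta_L|$ is bounded and $\hat\xi_L/\eta_L$ converges.

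**Step 3: the limit is nonzero.** Write $v=w_0v'$ with $w_0=\|v\|_\infty/s$. The variable $w_0$ has a density on $[0,1]$, and is independent of $v'$ and of the other weights. Condition on these.

Let $q'_{L,j}$ be computed with $v'$ in place of $v$. It equals $w_0q_{L,j}$, so the conclusions of Step 2 hold for it. For $w$ in a connected complex neighborhood of $[0,1]$ on which $wv'\in\mathcal D$, define

$$
Z_L(w)=w+\sum_{j\le L}q'_{L,j}\,\hat r_j(z;wv'),
$$

where the last argument is the input weight vector.

By Step 2 and Lemma 2(b), $Z_L$ converges uniformly to a holomorphic function $Z_\infty$. Every remainder $r_j$ vanishes to third order at $w=0$, so $Z_\infty'(0)=1$. The zeros of $Z_\infty$ are therefore isolated, and almost surely

$$
\hat\xi_L/\eta_L\to Z_\infty(w_0)/w_0\ne0 .
$$

Together with $|\hat\xi_L|^2/3\le S_L\le C|\eta_L|^2$, this proves part (a). □

## C Proof of Lemma 5

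We may assume that $N$ is large. We work with unconditioned Gaussian matrices and let $\Omega$ be the event that all the norm bounds hold. Since $2\sigma<\omega$ and $2\sigma_{in}<\omega_{in}$, the standard Gaussian norm estimate gives $\mathbb P(\Omega)\ge1-2Le^{-cN}$. It suffices to bound the probability that $\Omega$ occurs and the conclusion fails.

Absorb $s$ into the input, so that $v$ is uniform on $[-1,1]^N$. We use only finite input words with entries in $[0,1/N]$, applied from the zero state. On $\Omega$, words with entries at most $\epsilon$ give states of norm at most $C\epsilon\sqrt N$. In particular, all preactivations have norm at most $1/2$.

We use two tools: Gaussian conditioning, as in [4], and distances to subspaces, as in [19].

**(G) Conditioning.** Let $G$ have i.i.d. $\mathcal N(0,\varsigma^2)$ entries. Suppose that $G$ has been revealed only on a subspace $E$, spanned by vectors each determined by the information available before it. Then $G$ is still conditionally a matrix of the same Gaussian law on $E^\perp$.

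Let $X$ be a known matrix with $\sigma_{\min}(\Pi_{E^\perp}X)\ge\delta$. The rows of $GX$ are conditionally independent Gaussians with covariance at least $\varsigma^2\delta^2I$. On an enlarged probability space we can thus write

$$
GX=Y+\delta'\Gamma,\qquad\delta'=\varsigma\delta,
$$

where $\Gamma$ is standard Gaussian and independent of $Y$ and of the revealed information. We always discard the exponentially unlikely event that a column of $\Gamma$ has norm above $N$.

**(S) Small balls.** Let $F$ be a subspace with $\dim F\le N/20$, and let $J$ be a diagonal matrix with at least $N/6$ entries of modulus at least $d$. For a standard Gaussian vector $\Gamma_j$ and any fixed $b$,

$$
\mathbb P\big(\operatorname{dist}(b+J\Gamma_j,F)\le d/2\big)\le2^{-N/10}.
$$

To see this, restrict to those coordinates and apply $J^{-1}$. At least $N/10$ independent Gaussians of variance one must then lie in $[-1/2,1/2]$.

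**Step 1: many independent states in the first layer.** Choose $k=2^{m_*}\in(N/80,N/40]$ and a large constant $\beta$. For $0\le m\le m_*$ put $\epsilon_m=\beta^{m-m_*}/N\ge N^{-C}$.

Build a binary tree of words. The root is $(\epsilon_0)$, and each word at level $m-1$ has two children, obtained by appending $0$ or $\epsilon_m$. There are fewer than $N/20$ words. Let the columns of $X_m^{(\ell)}$ be the states of layer $\ell$ at level $m$, and let $E_m^{(\ell)}$ be the span of its states at earlier levels. Put

$$
\Delta_m^{(\ell)}=\sigma_{\min}\big(\Pi_{(E_m^{(\ell)})^\perp}X_m^{(\ell)}\big).
$$

We claim that $\Delta_m^{(1)}\ge N^{-C_3(m+1)}$ for a large constant $C_3$, outside an exponentially unlikely event.

We may assume that $I_0=\{i:|v_i|\le1/4\}$ and $I_1=\{i:|v_i|\ge3/4\}$ each have at least $N/5$ elements. The claim then holds at the root, whose state is $a\tanh(\epsilon_0v)$.

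Assume it at level $m-1$. Write $\epsilon=\epsilon_m$ and $\delta=N^{-C_3m}$. By (G), $W_1X_{m-1}^{(1)}=Y+\delta'\Gamma$, where $\delta'\le\epsilon^2/N^3$ if $C_3$ is large. Modulo $E_m^{(1)}$, the states of the two children of word $j$ are

$$
a\tanh(Y_j+\delta'\Gamma_j),\qquad a\tanh(Y_j+\delta'\Gamma_j+\epsilon v).
$$

For large $\beta$, $\Omega$ implies $\|Y_j\|\le\epsilon\sqrt N/1000$. This last condition does not involve $\Gamma$, and we assume it. Remove from $I_0$ and $I_1$ the at most $N/100$ indices with $|Y_{ij}|>\epsilon/100$. Each set retains at least $N/6$ elements. On them, the ratio

$$
t_i=\frac{\tanh'(Y_{ij}+\epsilon v_i)}{\tanh'(Y_{ij})}=1-\epsilon^2v_i^2-2\epsilon v_iY_{ij}+O(\epsilon^4)
$$

is at least $1-\epsilon^2/8$ on $I_0$ and at most $1-\epsilon^2/2$ on $I_1$.

It follows that any unit vector $(c_0,c_1)$ has $|c_0+c_1t_i|\ge\epsilon^2/16$ throughout one of the two sets. This is immediate if $|c_1|\le1/2$, and otherwise follows from the gap between the two ranges of $t_i$.

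The corresponding combination of the two children, divided by $a$, is therefore

$$
b+\delta'J\Gamma_j+O(\delta'^2N^2),
$$

where $b$ and $J$ do not depend on $\Gamma$, and $J$ has at least $N/6$ diagonal entries of modulus at least $\epsilon^2/20$.

Let $F$ be spanned by $E_m^{(1)}$ and the children of the other words. Given the revealed information and $Y$, it is independent of $\Gamma_j$. Apply (S) to a net of unit vectors $(c_0,c_1)$ with mesh $\delta'^2$, which has $e^{O(\log^2N)}$ points. Outside an event of probability $e^{-cN}$, every unit combination is at distance at least $a\delta'\epsilon^2/50$ from $F$.

Doing this for all $j$ gives $\Delta_m^{(1)}\ge a\delta'\epsilon^2/(50\sqrt N)\ge\delta N^{-C_3}$. This completes the induction.

**Step 2: propagation to the higher layers.** Let $\ell\ge2$. Reveal the lower layers, then $V_\ell$ on $E_{m_*}^{(\ell-1)}$. Then reveal $W_\ell$ successively on the states of layer $\ell$ at levels below $m_*$. This determines $E_{m_*}^{(\ell)}$ and the recurrent terms at the leaves.

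By (G) applied to $V_\ell$, the preactivations at the leaves have the form $Y+\delta'\Gamma$. On $\Omega$ we have $\|Y_j\|\le1$, so $\tanh'(Y_{ij})\ge0.4$. Linearize and apply (S) to one column at a time, as in Step 1. Each layer loses a factor of at most $N^C$. Thus, outside an exponentially unlikely event,

$$
\Delta_{m_*}^{(\ell)}\ge\delta_\ell:=N^{-C_4(\ell+\log N)}\qquad(\ell\le L), \tag{13}
$$

where $C_4$ can be taken as large as we wish. Revealing the rest of $V_\ell$ determines $X_{m_*}^{(\ell)}$, while $W_\ell$ has still been revealed only on $E_{m_*}^{(\ell)}$.

**Step 3: isolating one unit.** Fix a unit $i$ of layer $\ell$. Append one more input $u\in[0,1/N]$ to each leaf $j$. By (13) and (G) applied to $W_\ell$, the preactivation of this unit is

$$
Y_{ij}+\delta'\Gamma_{ij}+y_j(u),\qquad\delta'=\sigma\delta_\ell/\sqrt N .
$$

Here $y_j(u)$ is the contribution of the layer below. It is continuous in $u$ and independent of $\Gamma$.

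We first bound its range from below. Let $d_j^{(\ell)}$ be the difference between the states of layer $\ell$ for $u=1/N$ and $u=0$, so that $|d_j^{(0)}|=1/N$. The matrix $V_\ell$ is independent of $d_j^{(\ell-1)}$. Hence, with probability $1-O(1/N)$,

$$
|(V_\ell d_j^{(\ell-1)})_i|\ge N^{-5}\|d_j^{(\ell-1)}\|\qquad\text{for all }\ell,i,j .
$$

On $\Omega$ we also have $\|d_j^{(\ell)}\|\ge(a/3)\|V_\ell d_j^{(\ell-1)}\|$. By induction, $|y_j(1/N)-y_j(0)|\ge N^{-6\ell}$.

Put $K=80\ell$. By continuity, we can choose $u_{j1},\dots,u_{jK}$, independently of $\Gamma$, whose values under $y_j$ are $\delta'$-separated.

Evaluate the activations $\tilde x=\tanh p$ of all units in layers $\le\ell$ on these $kK>\ell N$ words. Only unit $(\ell,i)$ depends on row $i$ of $\Gamma$. Choose a unit vector $\nu\in\mathbb R^{kK}$, independently of that row, orthogonal to the evaluations of all the other units. Some entry $\nu_{jm_0}$ has modulus at least $1/(2N)$.

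Condition on everything in this construction except $\Gamma_{ij}$. Put $t=e^{2\delta'\Gamma_{ij}}$ and $b_m=e^{-2(Y_{ij}+y_j(u_{jm}))}$. As before, we may assume that $b_m\in[e^{-2},e^2]$, a condition not involving $\Gamma$. Then the $b_m$ are $\delta'/4$-separated. The scalar product of $\nu$ with the evaluations of unit $(\ell,i)$ is

$$
\text{const}-\sum_{m=1}^K\frac{2\nu_{jm}b_m}{t+b_m}=\frac{Q(t)}{\prod_m(t+b_m)},
$$

where $\deg Q\le K$ and $|Q(-b_{m_0})|\ge(\delta'/4)^K$.

The Remez inequality [5] gives $\sup_I|Q|\le(4|I|/|E|)^K\sup_E|Q|$ for a measurable subset $E$ of an interval $I$. Taking $I=[-8,2]$, the subset of $I$ where $|Q|<(\delta'^3/160)^K$ has measure at most $\delta'^2$.

Outside the discarded event, $t\in[1/2,2]$, and its density there is at most $C/\delta'$. So the scalar product has modulus at least $\delta'^{4K}$, except with probability $C\delta'$.

Take a union bound over all units, and note that $\|\nu\|_1\le2N$. We obtain, for every $\ell$ and all coefficient vectors $c_1,\dots,c_\ell$,

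$$
T_\ell:=\sup_u\Big|\sum_{\ell'\le\ell}c_{\ell'}^\top\tilde x^{(\ell')}(0)\Big|\ge\tau\|c_\ell\|_\infty,\qquad\tau=e^{-CL(L+\log N)\log N}. \tag{14}
$$

**Step 4: all layers together.** Activations are bounded by one, so (14) gives $T_{\ell-1}\le T_\ell+N\|c_\ell\|_\infty\le(2N/\tau)T_\ell$. Hence $\|c\|\le L(2N/\tau)^LT_L$.

Finally, $a\tilde x(0)=x(0)-(1-a)x(-1)$, so $T_L\le(2/a)\sup_u|c^\top x(0)|$. The lemma follows. □

## D Proof of Theorem 3

Here $C$ depends only on $a,\omega,\sigma$, while constants in $O(\cdot)$ may depend on the weights. We apply Lemma 2 with $s=1$.

**Step 1: linearization.** Put $G_\ell=\prod_{j\le\ell}aV_j$ and $y_j=G_j^{-1}\prod_{i<j}(1-zA_i)\,r_j$. By (4),

$$
x^{(\ell)}/G_\ell=R_1\cdots R_\ell\Big(u+\sum_{j\le\ell}y_j\Big).
$$

We have $\frac1\ell\log|G_\ell|\to\mathbb E\log|aV_2|\le\log\sigma_{in}$, and $\gamma_*\le\mathbb E\log|aV_2|-\log(1-\alpha)$. Hence

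$$
\sup|y_j|\le2^j\rho_j/|G_j|=O\big((C\sigma_{in}^2)^j\big).
$$

For small $\sigma_{in}$, the series $y=u+\sum_jy_j$ converges uniformly, and

$$
x^{(\ell)}/G_\ell=R_1\cdots R_\ell\,y+O\big((C\sigma_{in}^2)^\ell\big). \tag{15}
$$

**Step 2: the limit signal is nearly the input.** Each $r_j$ is holomorphic in $v$ and vanishes to third order at $0$. By the Schwarz lemma, $\sup|r_j|=O(|v|^3\rho_j)$, uniformly in $j$ and in small $v$. The argument leading to (9) then gives $\sqrt{S_{r_j}}=O(|v|^2\varpi(\rho_j))$.

Since $G_j$ is proportional to $v$, summing over $j$ gives $\sqrt{S_{y-u}}=O(|v|)$, uniformly on the circle and in small $v$. So there is $s_0>0$ such that, for $0<|v|\le s_0$, every $f=(Fy)(0)$ with $\|F\|_1<\infty$ satisfies

$$
\|\Pi_{\mathcal U}f\|_{L^2}^2\ge(1-\varepsilon)\|f\|_{L^2}^2,\qquad\|f\|_{L^2}^2\ge\tfrac14\int|F|^2. \tag{16}
$$

**Step 3: counting directions.** For $c\in\mathbb R^L$, let

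$$
F_c=\sum_\ell c_\ell R_1\cdots R_\ell=R_1\cdots R_L\sum_\ell c_\ell\prod_{\ell<i\le L}(1-zA_i).
$$

The map from $c$ to the last polynomial is triangular and has norm at most $L2^L$. For large $L$, its determinant has modulus at least $\prod_i|A_i|^L\ge e^{-CL^2}$. As in Lemma 4, at most $\varepsilon L$ of its singular values are below $e^{-CL/\varepsilon}$. Also $|R_1\cdots R_L|\ge2^{-L}$ on the circle.

So there is a space of vectors $c$, supported on $\ell>\varepsilon L$ and of dimension at least $(1-2\varepsilon)L$, on which

$$
\|(F_cy)(0)\|_{L^2}\ge e^{-CL/\varepsilon}\|c\| .
$$

By (15), the distance from $(F_cy)(0)$ to $\mathcal V$ is $O((C\sigma_{in}^2)^{\varepsilon L})\|c\|$. If $\sigma_{in}$ is small enough, this is exponentially smaller than its norm.

Apply (3) and (16) to an orthonormal basis of these functions. This gives $MC_L\ge(1-2\varepsilon)(1-\varepsilon)L-o(1)$. Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. □
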